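# Luck versus Learning in the Survival Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the survival bandit problem, in which play stops once the rewards have exhausted an initial budget $B$, for a continuum of arms governed by an unknown $m$-dimensional parameter. If the best arm has a small mean $\mu>0$, an agent who knows it survives with probability of order $\mu B$. For linear bandits on the unit ball of $\mathbb R^{m+1}$, we prove that the minimax probability of survival is of exact order $(\mu B)^{1+m/2}$. Hence, for a fixed budget, no learning policy gains more than a constant factor over drawing one arm at random and keeping it forever. We then determine, for all smooth models with bounded exponential-family rewards, when learning beats luck. The answer depends on one number $\rho\ge1$, a normalized Fisher information per unit of expected loss: the exponent equals $1+m/2$ if and only if $\rho=1$. When $\rho>1$, reinvesting earnings in exploration lowers the exponent, but by at most $(\sqrt\rho-1)^2$ in any dimension, and never down to that of the informed agent.

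## 1 Introduction

Many experiments have to pay for themselves. Consider a trial which looks for the right doses of $m$ drugs, and which is stopped if the cumulative harm exceeds the cumulative benefit by $B$. Or consider a firm which tunes $m$ features of a product, and closes when its cash runs out. In both cases, only the choices close to an unknown optimum are beneficial, and every attempt to locate this optimum brings the end closer.

The survival bandit problem (S-MAB) models such situations. Perotto et al. (2019) asked what the best achievable performance in this problem is. Riou, Honda and Sugiyama (2024) gave an answer for $K$ unrelated arms: dividing the budget among the arms is Pareto-optimal. In the examples above, however, there are infinitely many arms, and each of them is informative about the others. In the standard bandit problem such structure is very valuable, since the regret then depends on the dimension instead of the number of arms. Is it also valuable for survival?

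There is a simple benchmark. Suppose that the mean reward has a smooth peak of height $\mu$. An arm drawn at random is profitable with probability of order $\mu^{m/2}$, and then survives with probability of order $\mu$. One expects a learner to do much better: it can wait for some early gains, spend part of them on exploration, move closer to the peak, and repeat.

We show that, in the most standard linear bandit, no such scheme works. The blind guess is optimal up to a constant factor. A larger initial budget can usefully be spent on information, but money earned along the way cannot. We also give a necessary and sufficient condition for this phenomenon, at the level of exponents, in general smooth models.

## 2 Review of the Literature

The closest work is Riou et al. (2024). They bound the probability of ruin from below by a change of distribution, match this bound with their EXPLOIT policies, and obtain a regret-wise Pareto-optimal policy by a doubling trick. Their lower bound modifies the arms separately, which a structured model does not allow, and EXPLOIT needs one unit of budget per arm. Perotto et al. (2021) and Veroutis and Godin (2024) also consider finitely many unrelated arms. We know of no earlier determination of the optimal probability of survival for a continuum of arms.

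A second line of work concerns structured bandits without ruin (Ginebra and Clayton, 1995; Dani et al., 2008). On the sphere of $\mathbb R^d$, the minimax regret is of order $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010). Such results describe typical trajectories, whereas survival is a rare event here. Square-root boundaries are known to change the survival exponent of a Brownian motion (Breiman, 1967; Uchiyama, 1980). This suggests that a regret of order $\sqrt T$ is a critical case, but in our problem the loss is controlled by the agent and correlated with the noise. Conservative bandits (Wu et al., 2016) and replenishable knapsacks (Kumar and Kleinberg, 2022) assume a safe arm, which we do not have.

Our upper bounds use two known ideas. We compare the likelihood with that of a sequential plug-in estimate (Robbins and Siegmund, 1974; Dawid, 1984), and we control the ratio by the telescoping argument of online gradient descent for strongly convex losses (Hazan et al., 2007). The new observation is that the curvature in this argument is supplied by the agent's own budget.

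## 3 Problem Setup and Definitions

### 3.1 Definition of the Model

Let $\nu$ be a distribution on $[-1,1]$ with mean zero and positive variance, and let $\Lambda(x)=\log\int e^{xy}\nu(dy)$. Rewards come from the family $F_x(dy)=e^{xy-\Lambda(x)}\nu(dy)$, of mean $\Lambda'(x)$ and variance $\Lambda''(x)\le1$. We speak of *Bernoulli rewards* when $\nu$ is uniform on $\{-1,1\}$.

**Assumption 1.** The parameter set $\Theta$ is a compact subset of a smooth manifold $\Omega$ of dimension $m\geq1$, and is the closure of its non-empty interior. The arm set $\mathcal A$ is a compact metric space containing $\Omega$ as a subspace. The *gap* $g:\mathcal A\times\Omega\to[0,\bar g]$ vanishes exactly when $a=\theta$. The functions $g,\nabla g,\nabla^2g$ are jointly continuous, and $\nabla^2g(a,\theta)$ is positive definite at $a=\theta$. The range of $\Lambda'$ contains $[-\bar g,\bar\mu]$, where $\bar\mu>0$ is fixed.

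Derivatives are always taken in $\theta$, in local coordinates. For a *margin* $\mu\in[0,\bar\mu]$, we write $P_{\theta,\mu}$ for the environment in which arm $a$ follows the member of the family with mean
$$\mu-g(a,\theta).$$
All these distributions have variance at least some $v>0$.

### 3.2 Definition of the Objective

The agent starts from $B_0=B\ge1$. At round $t$, it chooses an arm $a_t$, possibly at random, receives $X_t$, and sets $B_t=B_{t-1}+X_t$. The time of ruin is $\tau=\inf\{t:B_t\le0\}$. We study
$$P^*(B,\mu)=\sup_\pi\ \inf_{\theta\in\Theta}P_{\theta,\mu}(\tau=\infty),$$
where the policy $\pi$ may know everything except $\theta$.

We are interested in the regime $\mu B\le1$. There, by the classical Lundberg bounds, an agent who always pulls arm $\theta$ survives with probability of order $\mu B$. Throughout, $c$ and $C$ are positive constants which may depend on the model, but not on $B$, $\mu$ or the policy.

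### 3.3 Definition of the Yield

Define $h(a,\theta)\ge0$ by $\Lambda'(-h)=-g$, and let $\sigma^2(a,\theta)=\Lambda''(-h)$. At margin zero, arm $a$ has distribution $F_{-h}$ and Fisher information $\sigma^2\nabla h\nabla h^\top$. Let $G(\theta)$ be the value of $\frac12\nabla^2h(a,\theta)$ at $a=\theta$.

**Definition 1.** The *yield* of an arm $a\ne\theta$, of a parameter, and of the model are
$$\rho(a,\theta)=\frac{\sigma^2\,\nabla h^\top G(\theta)^{-1}\nabla h}{4g},\qquad \rho(\theta)=\sup_{a\neq\theta}\rho(a,\theta),\qquad \rho=\inf_{\theta\in\Theta}\rho(\theta).$$

The yield measures information per unit of expected loss, and does not depend on the coordinates. If $G(\theta)=I$ and $a\to\theta$ in $\Omega$, then $h\sim|a-\theta|^2$, $|\nabla h|\sim2|a-\theta|$ and $g\sim\sigma^2h$. Hence $\rho(a,\theta)\to1$, and $\rho\ge1$. Lemma 7 shows that $\rho<\infty$.

The following examples have Bernoulli rewards, so that $h=\operatorname{artanh}g$ and $\sigma^2=1-g^2$.

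**Example 1 (linear bandit).** Let $\mathcal A$ be the unit ball of $\mathbb R^d$, $d\ge2$, let $\Theta=\Omega$ be the unit sphere, and fix $\alpha\in(0,1/2)$. Arm $a$ earns $\alpha\langle a,\theta\rangle$ on average, minus a running cost $\alpha-\mu$. Thus $g=\alpha(1-\langle a,\theta\rangle)$ and $m=d-1$. Since $G=\frac\alpha2I$ and $|\nabla g|^2\le g(2\alpha-g)$,
$$\rho(a,\theta)\le\frac{1-g/(2\alpha)}{1-g^2}\le1,\qquad\text{so that }\rho=1.$$

**Example 2 (logistic dose response).** Let $\Omega$ be an open ball of $\mathbb R^m$, $\mathcal A$ its closure, and $\Theta\subset\Omega$ a closed ball. If $h=|a-\theta|^2$, then $\rho(a,\theta)=2h/\sinh(2h)$, and $\rho=1$.

**Example 3 (quadratic mean).** With the same sets, let $g=|a-\theta|^2$, the ball being small enough that $g\le1/2$. Then $\rho(a,\theta)=1/(1-g^2)$, and $1<\rho\le4/3$.

## 4 Strategy and Structure of the Paper

### 4.1 Strategy of the Paper

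This subsection is informal, and no proof relies on it.

The margin has little effect until the budget reaches $W=1/\mu$. The question is therefore how likely the agent is to go from $B$ to $W$ when the best arm is fair. Suppose that the rewards have variance one and mean $-|a-\theta|^2$. The log-likelihood then contains the term $-\sum_tX_t|a_t-\theta|^2$, whose curvature in $\theta$ is given by the cumulative reward. An agent whose budget has grown to $w$ thus already has a posterior at least as narrow as $e^{-w|\theta-u|^2}$, for some $u$. Its gains are evidence that it was close to the peak.

Now let this agent spend a small amount $\delta$ on an arm of yield $r$. Its chance of reaching $W$ is multiplied by $1-\delta/w$, and the expected height of its posterior by at most $1+r\delta/w$. For $r\le1$, the purchase never pays. What remains is a factor $B/W$ for the gambler's ruin, and a factor $(B/W)^{m/2}$ for being close enough to $\theta$ by chance. For $r>1$, a fixed factor can be gained at each of order $\log(W/B)$ scales.

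### 4.2 Structure of the Paper

- In Section 5, we state the main results and prove the upper bound for linear bandits.
- In Section 6, we give the policies which achieve the lower bounds.
- In Section 7, we discuss the consequences, including those for the cumulative reward.

Appendix A collects facts on random walks. Appendices B and C contain the remaining proofs.

## 5 Study of the Probability of Survival

### 5.1 Main Results on the Probability of Survival

Both theorems hold for all $B\ge1$ and $\mu\in(0,\bar\mu]$ such that $\mu B\le1$.

**Theorem 1.** *In the linear bandit of Example 1,*
$$c\,(\mu B)^{(d+1)/2}\le P^*(B,\mu)\le C\,(\mu B)^{(d+1)/2}.$$

**Theorem 2.** *Under Assumption 1, let*
$$\beta=1+\max\Big\{\frac m{2\rho},\ \frac m2-(\sqrt\rho-1)^2\Big\}.$$

1. *We have $P^*(B,\mu)\ge c\,(\mu B)^{1+m/2}$.*
2. *For every $\epsilon>0$, we have $P^*(B,\mu)\le C_\epsilon(\mu B)^{\beta-\epsilon}$.*
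3. *If $\rho>1$, there exists $\eta>0$ such that $P^*(B,\mu)\ge c\,(\mu B)^{1+m/2-\eta}$.*

*Consequently,*
$$\lim_{\mu B\to0}\frac{\log P^*(B,\mu)}{\log(\mu B)}=1+\frac m2\quad\Longleftrightarrow\quad\rho=1.$$

The lower bounds are Propositions 4 and 5. The upper bound of Theorem 2 is proved in Appendix B. Its main ingredient already appears in the linear case, to which we now turn.

### 5.2 Proof of the Upper Bound of Theorem 1

Fix a policy. We will choose a small $\lambda>0$, then a small spherical cap $U$ with center $u_0$, and then a large constant $b$. In Steps 1 and 2, $C$ depends only on $\alpha$. Let $W=1/\mu$. We may assume that $W>\max(B,2b)$, since the bound is trivial otherwise.

**Step 1: a bound on the likelihood.** Let $L_0=0$ and $k_0=\bar k_0=B+2b$. Define recursively
$$\hat g_t=g(a_t,u_{t-1}),\qquad \xi_t=\frac{X_t}{1-X_t\hat g_t},\qquad L_t=L_{t-1}+\hat g_t,$$
$$p_t=k_{t-1}u_{t-1}+\xi_ta_t,\qquad \bar k_t=B_t+2b+\frac{L_t}2,\qquad k_t=\max(|p_t|,\bar k_t),$$
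and let $u_t$ be the point of $U$ closest to $p_t/|p_t|$. These quantities are used in the analysis only.

We stop at the first time $\tau_W$ at which $B_t\le0$ or $B_t+L_t\ge W$. Let $E=\{\tau_W<\infty,\ B_{\tau_W}>0\}$. By Lemma 6(a), survival almost surely implies $E$.

Let $\hat P$ be the law of the interaction when $X_t$ is drawn with mean $-\hat g_t$. It does not depend on $\theta$. The likelihood ratio of $P_{\theta,\mu}$ to $\hat P$ at round $t$ is
$$1+\xi_t\big(\mu+\hat g_t-g(a_t,\theta)\big)\le\exp\big(\mu\xi_t+\alpha\xi_t\langle a_t,\theta-u_{t-1}\rangle\big).$$
With $y_t=\alpha(|p_t|-\langle p_t,u_{t-1}\rangle)\ge0$, we have the identity
$$\alpha\xi_t\langle a_t,\theta-u_{t-1}\rangle-k_{t-1}g(u_{t-1},\theta)=y_t-|p_t|\,g\big(p_t/|p_t|,\theta\big).$$

For $U$ small and $b$ large, $p_t/|p_t|$ lies in the hemisphere centered at $u_0$. Moving it along its meridian to $u_t$ does not increase its distance to any $\theta\in U$. We choose $U$ such that $g\le\lambda/2$ on $U\times U$. The right-hand side of the identity is then at most
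$$y_t+\tfrac\lambda2(k_t-|p_t|)-k_t\,g(u_t,\theta).$$
Let $A_t=\sum_{s\le t}\big(y_s+\frac\lambda2(k_s-|p_s|)\big)$. Summing over rounds gives, for $\theta\in U$ and $t\le\tau_W$,
$$\log\frac{dP_{\theta,\mu}}{d\hat P}\Big|_t\le\mu\sum_{s\le t}\xi_s+A_t+k_0\,g(u_0,\theta)-k_t\,g(u_t,\theta).\tag{1}$$

**Step 2: a supermartingale.** Let
$$Z_t=\bar k_t-k_t,\qquad\Psi_t=B_t+b+\frac{L_t^2}{16W},\qquad M_t=e^{A_t}\Psi_t\,(1+e^{\lambda Z_t}).$$
We show that $M$, stopped at $\tau_W$, is a $\hat P$-supermartingale. Condition on the past and on $a_t$. Write $\Psi,L,\bar k$ for the values at time $t-1$, and let $\hat g=\hat g_t$ and $x=\langle a_t,u_{t-1}\rangle=1-\hat g/\alpha$.

We have $|\xi_t|\le C$, $\hat{\mathbb E}\xi_t=0$ and $\hat{\mathbb E}\xi_t^2=1/(1-\hat g^2)$. Moreover,
$$|p_t|^2\le(k_{t-1}+\xi_tx)^2+\xi_t^2(1-x^2),\qquad\frac\alpha2(1-x^2)=\hat g\Big(1-\frac{\hat g}{2\alpha}\Big)\le\hat g(1-\hat g^2).$$
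Hence $y_t\le\xi_t^2\hat g(1-\hat g^2)/(\bar k-C)$, which gives
$$y_t\le\frac C{\bar k},\qquad\hat{\mathbb E}[e^{y_t}-1]\le\frac{\hat g}{\bar k}\Big(1+\frac C{\bar k}\Big).$$
Before $\tau_W$, we have $L\le W$ and $\bar k\le2W$. Therefore
$$\Psi\le\bar k-b-\frac L4,\qquad \Psi_t-\Psi\le X_t+\frac{\hat g(L+1)}{4\bar k},\qquad|\Psi_t-\Psi|\le2.$$
For $b$ large, it follows that
$$\hat{\mathbb E}[e^{y_t}\Psi_t]\le\Psi+\frac{\hat g}{\bar k}\Big(-\bar k+\frac L4+\Psi+C\Big)\le\Psi.\tag{2}$$

Next, let
$$\zeta=X_t+\frac{\hat g}2-\xi_tx=(X_t-\xi_t)+\frac{\hat g}2+\frac{\xi_t\hat g}\alpha.$$
Then $|\zeta|\le C\hat g$ and $\hat{\mathbb E}\zeta=-\hat g/2$. We fix $\lambda$ so small that $\hat{\mathbb E}e^{\lambda\zeta}\le1-\lambda\hat g/4$ and $|e^{\lambda\zeta}-1|\le C\lambda\hat g$. Since $|e^{y_t}\Psi_t-\Psi|\le C$ and $\Psi\ge b$, for $b$ large,
$$\hat{\mathbb E}\big[e^{y_t}\Psi_t(e^{\lambda\zeta}-1)\big]\le\lambda\hat g\,(C-\Psi/4)\le0.\tag{3}$$

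Finally, let $Z'=\bar k_t-|p_t|$, so that $k_t-|p_t|=\max(Z',0)$ and $Z_t=\min(Z',0)$. As $|p_t|\ge k_{t-1}+\xi_tx$, we have $Z'\le Z_{t-1}+\zeta$. Using $2e^{\lambda Z'/2}\le1+e^{\lambda Z'}$ when $Z'>0$, we get
$$M_t\le e^{A_{t-1}}\,e^{y_t}\Psi_t\,\big(1+e^{\lambda Z_{t-1}}e^{\lambda\zeta}\big).$$
By (2) and (3), $\hat{\mathbb E}M_t\le M_{t-1}$.

**Step 3: averaging over $\theta$.** On $E$, we have $W\le B_{\tau_W}+L_{\tau_W}\le W+2$. Thus $\Psi_{\tau_W}\ge W/64$ and $k_{\tau_W}\ge W/2$. Also $\mu\sum_{s\le\tau_W}\xi_s\le C$, because $\xi_s\le X_s+C\hat g_s$. Optional stopping gives
$$\hat{\mathbb E}\big[1_Ee^{A_{\tau_W}}\big]\le64M_0/W\le CB/W.$$

Draw $\theta$ uniformly from $\{\theta\in U:|\theta-u_0|^2\le1/B\}$. This set has area at least $cB^{-m/2}$, and $k_0\,g(u_0,\theta)\le C$ on it. For any unit vector $u$, we have $g(u,\theta)=\frac\alpha2|u-\theta|^2$, so the integral of $e^{-Wg(u,\theta)/2}$ over the sphere is at most $CW^{-m/2}$. By (1) and Fubini's theorem, the average of $P_{\theta,\mu}(E)$ is at most $C(B/W)^{1+m/2}$. ∎

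## 6 The Policies EXPLORE-ONCE and REINVEST

### 6.1 Spending the Initial Budget: EXPLORE-ONCE

**Lemma 3.** *Let $U$ be a sufficiently small closed coordinate ball centered at $\theta_0\in\Theta$. For $B$ large enough, there is a procedure which keeps a budget of at least $B/2$ and outputs a random point $u\in\mathbb R^m$. For every $\theta\in U$ and every margin, the density of $u$ is at least $cB^{m/2}$ on $\{|u-\theta|\le3/\sqrt B\}$.*

*Proof.* For a small fixed $t>0$, consider the $m$ arms $a^i=\theta_0+te_i$. The vectors
$$\nabla g(a^i,\theta_0)=-t\,\nabla^2g(\theta_0,\theta_0)e_i+o(t)$$
are linearly independent. Hence $\theta\mapsto(g(a^i,\theta))_{i\le m}$ is bi-Lipschitz on $U$ when $U$ is small.

Pull each of these arms $\lfloor B/(2m)\rfloor$ times, and let $\hat\theta\in U$ be the least-squares estimate. By Chebyshev's inequality, $|\hat\theta-\theta|\le C/\sqrt B$ with probability at least $1/2$. Draw $u$ uniformly in the ball of center $\hat\theta$ and radius $(C+3)/\sqrt B$. ∎

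Cover $\Theta$ by finitely many such balls. The policy EXPLORE-ONCE selects one of them uniformly, runs the procedure, and pulls $u$ forever. Here and below, a point outside the chart is played as an arbitrary arm. If $B$ is below the constant $B^\circ$ required by the lemma, the policy first pulls any arm until the budget reaches $B^\circ$, and then acts as if $B=B^\circ$.

**Proposition 4.** *For all $B\ge1$, $\mu\in(0,\bar\mu]$ and $\theta\in\Theta$, EXPLORE-ONCE survives with probability at least $c\min(1,\mu B)^{1+m/2}$.*

*Proof.* Reaching $B^\circ$ (Lemma 6(a)) and selecting a ball which contains $\theta$ cost constant factors. Since $g(u,\theta)\le C|u-\theta|^2$ near $\theta$, Lemma 3 gives $g(u,\theta)\le\mu/2$ with probability at least $c\min(1,\mu B)^{m/2}$. The agent then survives with probability at least $1-e^{-\mu B/4}$, by Lemma 6(b). ∎

### 6.2 Spending the Earnings: REINVEST

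Suppose that some arm $a^*$ has yield $r=\rho(a^*,\theta_0)>1$. Choose coordinates in which $G(\theta_0)=I$ and $\nabla g(a^*,\theta_0)=g'e_1$, and let $g_*=g(a^*,\theta_0)$. The policy has parameters $\kappa\in(0,1)$, $N\in\mathbb N$ and $\ell\ge4$. Let $\gamma=2r\kappa/(1+2r\kappa)$ and $w_j=\ell^jB/2$, and let $n$ be the largest $j$ such that $w_j\le1/\mu$.

> **REINVEST** (near $\theta_0$). Obtain $u$ from Lemma 3. Then, for $w=w_0,\dots,w_{n-1}$:
> 1. *Climb.* Pull $u$ until the budget is at least $w$.
> 2. *Probe.* Pull $a^*$ for $\lfloor\kappa w/g_*\rfloor$ rounds, with average reward $\bar X$. Let $Y=\sqrt w\,(\mu-g(a^*,u)-\bar X)/g'$.
> 3. *Move.* Let $s=\lfloor N\gamma Y\rfloor/N$, clipped to $[-1,1]$. Replace $u$ by $u+se_1/\sqrt w$.
>
> Finally, pull $u$ forever.

The complete policy selects $\theta_0$ at random among the centers of a finite cover of $\Theta$, and treats small budgets as EXPLORE-ONCE does. When $\mu\max(B,B^\circ)>1$, it simply runs EXPLORE-ONCE.

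**Proposition 5.** *If $\rho>1$, the parameters can be chosen so that, for some $\eta>0$, REINVEST survives with probability at least $c(\mu B)^{1+m/2-\eta}$ for all $\theta\in\Theta$, $B\ge1$ and $\mu B\le1$.*

The proof is given in Appendix C.

## 7 Discussion

**Fixed budget.** Draw one arm from a density bounded below on a neighborhood of $\Theta$, and never change it. By Lemma 6(b), this survives with probability at least $c\mu^{1+m/2}$. It uses neither the observations, nor $\mu$, nor linearity. For fixed $B$, Theorem 1 shows that it is optimal up to a constant factor. Moreover, $\beta>1$ in every smooth model, so no policy stays within a constant factor of the informed agent as $\mu\to0$.

**Stability.** Examples 2 and 3 show that a small change in the model can break the condition $\rho=1$. The conclusion changes very little, however. In Example 3, learning does lower the exponent $1+m/2$, but by less than $0.024$, whatever the dimension.

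**Cumulative reward.** Riou et al. (2024) maximize $\mathrm{Rew}_T=\mathbb E[B_{\min(T,\tau)}]-B$, with policies which may depend on $T$. Multiplied by $\mu$, all the bounds of Theorems 1 and 2 hold for the optimal value of $\inf_\theta\liminf_T\mathrm{Rew}_T/T$.

Indeed, our lower bounds only count runs which end on an arm of mean at least $\mu/2$. Our upper bounds control an average over $\theta$ of $P_{\theta,\mu}(E)$, and
$$\mathrm{Rew}_T\le\mu\big(\mathbb E\tau_W+T\,P_{\theta,\mu}(E)\big).$$
Here $\mathbb E\tau_W$ is bounded uniformly over policies, by Lemma 6(a). In both directions, Fatou's lemma concludes.

## 8 Conclusion

We determined the order of the optimal probability of survival for linear bandits on the ball, and characterized the smooth models in which learning from one's earnings improves its exponent. Three questions remain open: the exact exponent when $\rho>1$, the removal of $\epsilon$ from Theorem 2 for sufficiently smooth models with $\rho(\theta)\equiv1$, and the dependence of the constants on the dimension.

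## References

- L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- A. P. Dawid. Statistical theory: the prequential approach. *J. R. Stat. Soc. A*, 1984.
- J. Ginebra and M. Clayton. Response surface bandits. *J. R. Stat. Soc. B*, 1995.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022.
- F. S. Perotto, M. Bourgais, B. C. Silva and L. Vercouter. Open problem: risk of ruin in multiarmed bandits. *COLT*, 2019.
- F. S. Perotto, S. Vakili, P. Gajane, Y. Faghan and M. Bourgais. Gambler bandits and the regret of being ruined. *AAMAS*, 2021.
- C. Riou, J. Honda and M. Sugiyama. The survival bandit problem. *TMLR*, 2024. arXiv:2206.03019.
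- H. Robbins and D. Siegmund. The expected sample size of some tests of power one. *Ann. Statist.*, 1974.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.
- K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete*, 1980.
- P. Veroutis and F. Godin. Survival multiarmed bandits with bootstrapping methods. arXiv:2410.16486, 2024.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.

## Appendix A. Classic Results on Random Walks

**Lemma 6.** *Let $W\ge1$.*

*(a) There is $p>0$ such that, after any history and under any policy, the next $\lceil W/p\rceil$ rewards are all at least $p$ with probability at least $p^{\lceil W/p\rceil}$.*

*(b) An arm of mean at least $\mu/2$, pulled forever from a budget $w$, survives with probability at least $1-e^{-\mu w/2}$.*

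*(c) Fix $\epsilon>0$, and let $h>0$ be small enough. An arm of distribution $F_x$ with $x\ge-h$, pulled from a budget of at least $w\in(0,W]$, reaches $W$ before ruin with probability at least*
$$\frac w{W+1}\big(1-(1+\epsilon)h(W+1)\big).$$

*(d) If $\mu W\le v/4$, then under any policy, the budget stays in $(0,W)$ for $T$ rounds with probability at most $2e^{-cT/W^2}$.*

*Proof.* (a) The measure $\nu$ charges $(0,1]$, and the densities of the arms with respect to $\nu$ are uniformly bounded below.

(b) Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $e^{-\mu B_t/2}$ is a supermartingale. Apply the maximal inequality.

(c) Let $\lambda=2(1+\epsilon)h$. For small $h$, convexity gives
$$\Lambda(x+\lambda)-\Lambda(x)\ge\Lambda((1+2\epsilon)h)-\Lambda(-h)\ge0.$$
Thus $e^{\lambda B_t}$ is a submartingale. By optional stopping, the probability is at least $\lambda w/(e^{\lambda(W+1)}-1)$. Conclude with $y/(e^y-1)\ge1-y/2$.

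(d) Inside $(0,W)$, the process $(W-B_t)^2$ has drift at least $v-2\mu W\ge v/2$. From any history, the expected exit time is therefore at most $2(W+1)^2/v$. Apply Markov's inequality on successive blocks. ∎

## Appendix B. Proof of the Upper Bound of Theorem 2

Fix $\theta_0\in\Theta$ and coordinates in which $G(\theta_0)=I$. Let $\rho_0=\rho(\theta_0)$ and $J(a,u)=\sigma^2(a,u)|\nabla h(a,u)|^2/4$.

### B.1 Preliminary Lemma

**Lemma 7.** *We have $\rho_0<\infty$. For any $\lambda\in[1,\rho_0]$ and $\omega>0$, there is a closed ball $U$ centered at $\theta_0$ with the following property. For $a\in\mathcal A$ and $u,\theta\in U$, let*
$$z=\theta-u,\qquad\Delta=h(a,\theta)-h(a,u),\qquad \varepsilon=\Delta-\langle\nabla h(a,u),z\rangle-|z|^2.$$
*Then*
$$\varepsilon^2\le\omega\big(g(a,u)|z|^2+\Delta^2\big),\tag{4}$$
$$J(a,u)\le(\lambda+\omega)\,g(a,u)+(\rho_0-\lambda)\,g(a,\theta).\tag{5}$$

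*Proof.* Let $\kappa>0$ be small. Choose an open neighborhood $\mathcal N$ of $\theta_0$ in $\mathcal A$ and a ball $U'$ around $\theta_0$ such that $\|\frac12\nabla^2h-I\|\le\kappa$ on $\mathcal N\times U'$. Both $h$ and $\nabla h$ vanish at $(\theta_0,\theta_0)$. We can thus shrink $\mathcal N$ and take $U\subset U'$ such that, on $\mathcal N\times U$,
$$\sigma^2h\le(1+\kappa)g\qquad\text{and}\qquad u'=u-\frac{\nabla h}{2+2\kappa}\in U'.$$

*First case: $a\in\mathcal N$.* Taylor's formula gives
$$0\le h(a,u')\le h(a,u)-\frac{|\nabla h(a,u)|^2}{4+4\kappa}.$$
Hence $J(a,u)\le(1+\kappa)^2g(a,u)$, which implies (5). Moreover, $|\varepsilon|\le\kappa|z|^2$ and $(1-\kappa)|z|^2\le|\Delta|+|\nabla h||z|$. Therefore $\varepsilon^2\le C\kappa^2(\Delta^2+g(a,u)|z|^2)$, which implies (4).

*Second case: $a\notin\mathcal N$.* By compactness, $g(a,u)$ is bounded away from zero when $U$ is small. Together with the first case, this shows that $\rho_0<\infty$. As $U$ shrinks, we have uniformly in $a$
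$$J(a,u)\le(\rho_0+o(1))\,g(a,u),\qquad \frac{g(a,\theta)}{g(a,u)}\to1,\qquad\varepsilon^2\le C|z|^4=o(1)\,g(a,u)|z|^2.$$
Both inequalities follow. ∎

### B.2 The Case of a Zero Margin

For $W>B$, now let $\tau_W$ be the exit time of the budget from $(0,W)$, and let $E=\{\tau_W<\infty,\ B_{\tau_W}\ge W\}$.

**Proposition 8.** *For every $\epsilon>0$, there are a constant $C_\epsilon$ and sets $U_B\subset\Theta$ of positive volume such that, for every policy and all $W>B\ge1$, the average of $P_{\theta,0}(E)$ over $U_B$ is at most $C_\epsilon(B/W)^{\beta-\epsilon}$.*

*Proof.* Fix $\lambda\in[1,\rho_0]$ and $\delta\in(0,1/2)$. Constants may depend on both. Take $U$ from Lemma 7 with $\omega=v\delta^2$. Let $u_0$ be an interior point of $U\cap\Theta$, and let
$$U_B=\{\theta\in U\cap\Theta:|\theta-u_0|^2\le1/B\}.$$
Its volume is at least $cB^{-m/2}$. Let $b=b_0B$, where $b_0$ is a large constant. All processes are stopped at $\tau_W$, and sums without limits run up to $\tau_W$.

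**Step 1: a bound on the likelihood.** Let $\hat g_t,\nabla_t,J_t$ be the values of $g,\nabla h,J$ at $(a_t,u_{t-1})$. Define
$$\xi_t=X_t+\hat g_t,\qquad w_t=B_t+b,\qquad D_t=b+(1-\delta)\sum_{s\le t}\hat g_s,\qquad k_t=w_t+D_t,$$
$$u_t=\mathrm{Proj}_U\Big(u_{t-1}-\frac{\xi_t\nabla_t}{2k_t}\Big),\qquad y_t=\frac{\xi_t^2|\nabla_t|^2}{4k_t}.$$
Let $\hat P$ be the law under which $X_t$ is drawn from $F_{-h(a_t,u_{t-1})}$. Under $\hat P$, $\xi_t$ is conditionally centered, with variance $\sigma^2(a_t,u_{t-1})$.

Fix $\theta\in U_B$. Let $z_t=\theta-u_t$, and let $\Delta_t,\varepsilon_t$ be the quantities of Lemma 7 at $(a_t,u_{t-1},\theta)$. Since $\Lambda''\ge v$ on the relevant interval, the log-likelihood ratio of $P_{\theta,0}$ to $\hat P$ at round $t$ is at most
$$-\xi_t\Delta_t-\frac v2\Delta_t^2=-\xi_t\langle\nabla_t,z_{t-1}\rangle-(k_t-k_{t-1})|z_{t-1}|^2+R_t,$$
where
$$R_t=-\xi_t\varepsilon_t-\delta\hat g_t|z_{t-1}|^2-\frac v2\Delta_t^2.$$
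The projection does not increase the distance to $\theta$, so
$$k_t|z_t|^2\le k_t|z_{t-1}|^2+\xi_t\langle\nabla_t,z_{t-1}\rangle+y_t.$$
We sum over $t$, and use $k_0|z_0|^2\le C$ and $k_{\tau_W}\ge W$ on $E$. This gives, on $E$,
$$\frac{dP_{\theta,0}}{d\hat P}\Big|_{\tau_W}\le C\exp\Big(-W|\theta-u_{\tau_W}|^2+\sum y_t+\sum R_t\Big).\tag{6}$$

**Step 2: three supermartingales.** First, Hoeffding's lemma bounds the conditional expectation of $e^{-\xi_t\varepsilon_t/\delta}$ by $e^{\varepsilon_t^2/(2\delta^2)}$. By (4) and the choice of $\omega$, the process $\exp(\sum_{s\le t}R_s/\delta)$ is a $\hat P$-supermartingale. Hence
$$\hat{\mathbb E}\big[1_E\,e^{\sum R_t/\delta}\big]\le1.\tag{7}$$

Secondly, $0\le y_t\le C/b$, and the increments of $w_t$ and $k_t$ are bounded. For $b_0$ large, conditionally on the past and on $a_t$,
$$\hat{\mathbb E}\big[w_te^{y_t/(1-\delta)}\big]\le w_{t-1}-\hat g_t+(1+3\delta)\,w_{t-1}\frac{J_t}{k_{t-1}}\le w_{t-1}e^{H_t},$$
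where
$$H_t=(1+3\delta)\frac{J_t}{k_{t-1}}-\frac{\hat g_t}{w_{t-1}}.$$
Thus $w_t\exp\sum_{s\le t}\big(\frac{y_s}{1-\delta}-H_s\big)$ is a $\hat P$-supermartingale. The variable $M=1_E\exp\sum\big(\frac{y_t}{1-\delta}-H_t\big)$, which does not depend on $\theta$, therefore satisfies
$$\hat{\mathbb E}M\le w_0/W\le CB/W.\tag{8}$$

Thirdly, let $\Gamma_t=\sum_{s\le t}g(a_s,\theta)/w_{s-1}$ and $\Gamma=\Gamma_{\tau_W}$. Since $w-g\le we^{-g/w}$, the process $w_te^{\Gamma_t}$ is a $P_{\theta,0}$-supermartingale, and
$$\mathbb E_{\theta,0}[1_E\,e^\Gamma]\le CB/W.\tag{9}$$

**Step 3: the total gain from exploration.** Let $\lambda'=(1+3\delta)(\lambda+\delta)$ and $\chi=(1+3\delta)(\rho_0-\lambda)$. By (5),
$$H_t\le\hat g_t\Big(\frac{\lambda'}{w_{t-1}+D_{t-1}}-\frac1{w_{t-1}}\Big)+\chi(\Gamma_t-\Gamma_{t-1}).$$
By the Cauchy–Schwarz inequality, the first bracket is at most $(\sqrt{\lambda'}-1)^2/D_{t-1}$. It is also non-positive once $D_{t-1}\ge\lambda'(b+W)$.

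We have $D_0=b$ and $D_t-D_{t-1}=(1-\delta)\hat g_t\le1$. The sum of $(1-\delta)\hat g_t/D_{t-1}$ over the rounds with $D_{t-1}<\lambda'(b+W)$ is thus at most $\log(W/B)+C$. With $\phi=(\sqrt{\lambda'}-1)^2/(1-\delta)$, we obtain
$$\sum H_t\le\phi\log(W/B)+\chi\Gamma+C.\tag{10}$$

**Step 4: conclusion.** Let $\chi'=(1-\delta)\chi$. Apply (6), then Hölder's inequality with exponents $1/(1-\delta)$ and $1/\delta$, and then (7) and (10). This gives
$$\mathbb E_{\theta,0}[1_E\,e^{-\chi'\Gamma}]\le C\Big((W/B)^\phi\ \hat{\mathbb E}\big[Me^{-W|\theta-u_{\tau_W}|^2}\big]\Big)^{1-\delta}.$$
For any $u$, the average of $e^{-W|\theta-u|^2}$ over $U_B$ is at most $C(B/W)^{m/2}$. By Jensen's inequality and (8), the average of the left-hand side is at most $C(B/W)^{(1-\delta)(1+m/2-\phi)}$.

Now write
$$1_E=(1_Ee^{-\chi'\Gamma})^{1/(1+\chi')}\,(1_Ee^{\Gamma})^{\chi'/(1+\chi')}.$$
By Hölder's inequality and (9), the average of $P_{\theta,0}(E)$ is at most $C(B/W)^{\beta_\delta}$, where
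$$\beta_\delta=\frac{(1-\delta)(1+m/2-\phi)+\chi'}{1+\chi'}\ \xrightarrow[\delta\to0]{}\ 1+\frac{m/2-(\sqrt\lambda-1)^2}{1+\rho_0-\lambda}.$$
It remains to take $\lambda=1$ or $\lambda=\rho_0$, with $\theta_0$ such that $\rho_0$ is close to $\rho$. ∎

### B.3 The Case of a Positive Margin

Fix $\epsilon\in(0,1)$ and let $x=\mu B$. We may assume that $x^\epsilon\le v/4$, since the bound is trivial otherwise. Let $W=x^\epsilon/\mu$ and $T=\lceil\mu^{-2}\rceil$. Survival almost surely implies $E$, and Lemma 6(d) gives
$$P_{\theta,\mu}(\tau_W>T)\le2\exp(-cx^{-2\epsilon}).$$

The natural parameters of an arm at margins $\mu$ and $0$ differ by at most $\mu/v$. As $\Lambda''\le1$, the likelihood ratio of the first $T$ rounds has a $q$-th moment at most $\exp(Tq^2\mu^2/(2v^2))$ under $P_{\theta,0}$. Hölder's inequality with $q=1/\epsilon$ yields
$$P_{\theta,\mu}(E,\ \tau_W\le T)\le C_\epsilon\,P_{\theta,0}(E)^{1-\epsilon}.$$
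Since $B/W=x^{1-\epsilon}$, Proposition 8 and Jensen's inequality bound the average of $P_{\theta,\mu}(E)$ over $U_B$ by
$$2\exp(-cx^{-2\epsilon})+C_\epsilon\,x^{(1-\epsilon)^2(\beta-\epsilon)}.$$
As $\epsilon$ is arbitrary, this proves part 2 of Theorem 2. ∎

## Appendix C. Proof of Proposition 5

Since $\rho>1$, every $\theta_0\in\Theta$ has an arm $a^*$ of yield $r>1$. By compactness, Lemma 6(a) and Proposition 4, it suffices to prove the bound for $\theta$ in a small ball $U$ around $\theta_0$, for $B$ large and $\mu B\le1$.

**Step 1: choice of the parameters.** Let $f$ be the density of the centered Gaussian of variance $1/(4r\kappa)$. For $z\in\mathbb R^m$, let $Y_z$ have density $f(\cdot-z_1)$. For $s$ in the grid $\mathcal S=[-1,1]\cap N^{-1}\mathbb Z$, define
$$Q(z,s)=(1-|z|^2)_+\ P\big(\gamma Y_z\in[s,s+1/N)\big).$$
Note that $s/\gamma-s=s/(2r\kappa)$. By convergence of Riemann sums, as $N\to\infty$,
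$$\sum_{s\in\mathcal S}Q(se_1,s)\to\int(1-s^2)_+\,\frac1\gamma f\Big(\frac s{2r\kappa}\Big)ds\ \ge\ (1+2r\kappa)(1-r\kappa).$$
Moreover,
$$(1-\kappa)(1+2r\kappa)(1-r\kappa)=1+(r-1)\kappa+O(\kappa^2),$$
which exceeds $1$ for small $\kappa$. This is where $r>1$ is used.

Fix such a $\kappa$, then $\kappa'\in(\kappa,1)$ close to $\kappa$, and then a large $N$. By continuity of $Q$ in $z$, there are $\eta_0>0$ and $\ell\ge4$ such that
$$(1-\kappa')\sum_{s\in\mathcal S}Q(z'+se_1,s)\ge1+2\eta_0\qquad\text{whenever }|z'|\le2/\sqrt\ell.\tag{11}$$

**Step 2: one stage.** Call the stage of level $w$ *successful* if the climb ends without ruin and the budget stays at least $(1-\kappa')w$ during the probe. Suppose that the stage starts with a budget of at least $(1-\kappa')w/\ell$, and with a guess $u$ such that $z=\sqrt w(\theta-u)$ satisfies $|z|\le2$. Below, $o(1)$ tends to zero as $U$ shrinks and $w\to\infty$, uniformly in $\theta\in U$, $|z|\le2$ and $\mu\le1/w$.

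- Since $h(u,\theta)=(|z|^2+o(1))/w$, Lemma 6(c) shows that the climb succeeds with probability at least $\frac{1-\kappa'}\ell\big((1-|z|^2)_+-o(1)\big)$.
- The expected loss of the probe is at most $(\kappa+o(1))w$, and its variance is $O(w)$. By Kolmogorov's inequality, the budget condition fails with probability $o(1)$.
- Since $\nabla g=\sigma^2\nabla h$, we have $(g')^2=4rg_*\sigma^2(a^*,\theta_0)$. Thus $Y$ has mean $z_1+o(1)$ and variance $1/(4r\kappa)+o(1)$. By the Berry–Esseen theorem, its distribution function is within $o(1)$ of that of $Y_z$.

Consequently, given the past, the stage is successful and produces the move $s$ with probability at least
$$\frac{1-\kappa'}\ell\big(Q(z,s)-o(1)\big).\tag{12}$$
We take $U$ small enough and $B$ large enough that this $o(1)$ is at most $\eta_0/|\mathcal S|$.

**Step 3: iteration.** Fix $\theta\in U$. Consider the law of the guess after $j$ stages, restricted to the event that all of them are successful. We claim that, for $j\le n$, its density is at least
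$$c_j=cB^{m/2}\Big(\frac{1+\eta_0}\ell\Big)^j\qquad\text{on }\{|u-\theta|\le2/\sqrt{w_j}\}.$$

For $j=0$, this is Lemma 3. Assume it for $j$, and let $u$ be such that $z'=\sqrt{w_j}(\theta-u)$ has norm at most $2/\sqrt\ell$. For each $s\in\mathcal S$, the point $u$ is reached by the move $s$ from $u-se_1/\sqrt{w_j}$. This predecessor has $z=z'+se_1$, of norm at most $2$, so the density there is at least $c_j$. Summing (12) over $s$ and using (11) proves the claim for $j+1$.

After $n$ successful stages, the budget is at least $c/\mu$, and $2/\sqrt{w_n}\ge2\sqrt\mu$. Hence, with probability at least $c\,c_n\mu^{m/2}$, all stages are successful and the final guess has gap at most $\mu/2$. By Lemma 6(b), the agent then survives with probability at least $c$. Since $\ell^n$ is of order $1/(\mu B)$, the probability of survival is at least
$$c\,(\mu B)^{1+m/2-\eta},\qquad\text{with }\eta=\frac{\log(1+\eta_0)}{\log\ell}>0.\qquad∎$$
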